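# Locating Unknown Interventions in Dense Linear Causal Models: The Exact Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding the node at which a linear Gaussian structural equation model on $p$ variables has been perturbed, given $n$ observational and $n$ interventional samples. The causal graph and its order are unknown, the graph may be dense, and the covariance matrix has spectrum in $[1,\kappa]$. Existing high-dimensional guarantees need low degree and faithfulness. Without either assumption, we show that the minimax sample size for an intervention on one noise variable is of order $p^{1-1/r}+\ln p$, where $r$ is an explicit integer-valued function of $\kappa$. It is logarithmic in $p$ if and only if $\kappa<7+4\sqrt3$, and it then passes through $p^{1/2},p^{2/3},p^{3/4},\dots$ at explicit thresholds. A linear-time algorithm attains the bound. We also treat several targets, and show that one penalized D-trace program finds them with order $s\ln p$ samples, where $s$ counts the targets and their parents.

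## I. Introduction

Structural equation models (SEMs) describe how each variable of a system responds to its direct causes. A linear Gaussian SEM has the form $x=Bx+\varepsilon$, where $x\in\mathbb R^p$, the noise $\varepsilon$ has independent components, and $B_{ji}\neq0$ represents an edge $i\to j$ of a directed acyclic graph (DAG).

A drug, a mutation or a fault perturbs the equation of some node, called the *target* or *root cause*. The perturbation spreads to the descendants of the target, and some of them may change more than the target does. The task is to find the target from data collected before and after the perturbation [1]–[5].

In applications such as gene regulation, $p$ exceeds the sample size, and the target may have many weak parents. The model itself then cannot be estimated. We determine how many samples are needed to find the target in this situation.

### A. Related Work

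Methods for causal discovery with unknown targets [1], [2] and for differences of DAGs [6], [7] rely on faithfulness-type conditions or on fitting the whole model. Recent work includes [8], [9].

The closest finite-sample result is that of Varici et al. [3]. They estimate differences of precision matrices on many subsets of the variables. They recover the targets of soft interventions from order $d^4\ln p$ samples, where $d$ bounds the degrees of the targets, under faithfulness and irrepresentability conditions. The guarantee of [7] similarly depends on the number of edges in which two moral graphs differ. Neither bound is informative when a target has many parents.

Li et al. [4] show that a single mean-shift target is identifiable even though the causal order is not. Schkoda and Janzing [5] apply the precision matrix to an anomalous observation to shortlist root causes. For a dense model, plug-in versions of these methods invert or factor a sample covariance matrix, which requires $n\ge p$. We know of no guarantee for dense models with $n\ll p$, and of no lower bound for this problem that grows polynomially in $p$.

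Several of our tools come from other problems.

- The D-trace loss is due to [10]. Direct estimation of precision differences was developed in [11], [12], and a one-sided version for regression appears in [13].
- Kong and Valiant [14] estimate explained variance from sublinear samples by combining polynomial approximation with unbiased moment estimates. Our upper bound follows this strategy.
- Verzelen and Gassiat [15] show that explained variance cannot be estimated consistently from polynomially fewer than $p$ samples when the design covariance is unknown. Our lower bound is related in spirit, but uses a different argument to obtain the exact exponent at each $\kappa$.
- Our polynomial is a weighted Chebyshev polynomial of Bernstein's type [16]. Tridiagonal hard instances are familiar from first-order optimization [17].

### B. Our Contributions

Theorems 1 and 2 give the minimax sample size for one target, for every $\kappa>1$, up to factors that do not depend on $p$. There is no logarithmic gap, and the threshold values of $\kappa$ are included. The lower bound holds however strong the intervention is.

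Theorem 3 gives a sublinear bound for any number of targets. For noise interventions it also replaces the fourth power of the degree in [3] by a linear dependence on the number of targets and parents. It needs neither faithfulness nor irrepresentability, and the linear dependence is optimal.

### C. Outline and Notation

Sec. II presents the model and Sec. III the algorithms. The theorems are stated in Sec. IV and illustrated in Sec. V. Appendices A, B and C prove Theorems 1, 2 and 3.

We write $e_j$ for a coordinate vector and $\circ$ for the entrywise product. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_1$ the entrywise $\ell_1$ norm. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. TV is total variation distance and Lip is the Lipschitz constant. Constants $C,C_1,c_0$ are positive, may change between occurrences, and never depend on $n$ or $p$.

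## II. System Model and D-Trace Scores

Let
$$x=Bx+\varepsilon,\qquad y=By+\varepsilon', \tag{1}$$
where $B$ is supported on an unknown DAG and $\varepsilon\sim\mathcal N(0,W)$ with $W$ diagonal. Our only assumption on the observational model is
$$I\preceq\Sigma:=\mathbb E[xx^\top]\preceq\kappa I, \tag{2}$$
with $\kappa>1$ known. Any known pair of spectral bounds reduces to (2) by scaling.

The components of $\varepsilon'$ are independent Gaussians. Outside a set $\mathcal I$ of targets, $\varepsilon'_j$ has the law of $\varepsilon_j$. The variance may change at every target, and the mean at one of them. Define
$$\tau_j=\mathbb E[\varepsilon_j'^2]/W_{jj}-1 .$$
For a known $\Theta\ge1$ we assume $1/\Theta\le|\tau_j|\le\Theta$ for $j\in\mathcal I$. Let $U$ be the set of targets and their parents.

We observe $n$ copies of $x$ and $n$ copies of $y$, all independent. Let $n^*(p,\kappa,\Theta)$, $p\ge2$, be the smallest $n$ for which some estimator finds the target with probability at least $2/3$ in every model with $|\mathcal I|=1$.

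Put $E=\mathbb E[yy^\top]-\Sigma$ and consider the one-sided D-trace loss
$$L(M,\Sigma,E)=\tfrac12\operatorname{tr}(M^\top\Sigma M)-\operatorname{tr}(M^\top E). \tag{3}$$
Its minimizer is $M^*=\Sigma^{-1}E$. Define
$$a^{(j)}=W_{jj}^{1/2}(I-B)^{-1}e_j,\qquad b^{(j)}=W_{jj}^{-1/2}(I-B)^\top e_j .$$

**Lemma 1.** For every $j$,
$$\Sigma b^{(j)}=a^{(j)},\quad a^{(j)}\circ b^{(j)}=e_j,\quad \|a^{(j)}\|^2\le\kappa,\quad |a^{(j)}_j|\ge1 .$$
Moreover, $E=\sum_{j\in\mathcal I}\tau_ja^{(j)}a^{(j)\top}$ and $-\Theta\Sigma\preceq E\preceq\Theta\Sigma$. The rows of $M^*$ outside $U$ vanish, and $M^*_{jj}=\tau_j$ for all $j$. $\quad\bullet$

*Proof.* We have $x=\sum_ja^{(j)}\varepsilon_j/W_{jj}^{1/2}$, and likewise for $y$, with $\mathbb E[\varepsilon_i'\varepsilon_j']=0$ for $i\ne j$. This gives $\Sigma=\sum_ja^{(j)}a^{(j)\top}$ and the claims about $E$. Since $b^{(j)\top}a^{(i)}=\mathbf 1\{i=j\}$, we get $\Sigma b^{(j)}=a^{(j)}$.

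The vector $a^{(j)}$ is supported on $j$ and its descendants, and $b^{(j)}$ on $j$ and its parents. By acyclicity these sets meet only at $j$, so $a^{(j)}\circ b^{(j)}=e_j$.

From $a^{(j)\top}\Sigma^{-1}a^{(j)}=b^{(j)\top}\Sigma b^{(j)}=1$ we get $\|a^{(j)}\|^2\le\kappa$ and $\|b^{(j)}\|\le1$. Hence $|a^{(j)}_j|=1/|b^{(j)}_j|\ge1$. Finally, $M^*=\sum_j\tau_jb^{(j)}a^{(j)\top}$. $\quad\blacksquare$

The targets are therefore the support of the diagonal of $M^*$. The congruence behind the formula for $E$ is also used in [18]. For a mean shift, the diagonal is the usual coordinatewise decomposition of the squared Mahalanobis distance [19]. The difficulty is that $\Sigma^{-1}$ cannot be estimated when $n\ll p$.

## III. Algorithms

### A. A Polynomial in Place of the Inverse

Let
$$\bar\kappa=\frac{\kappa+1}2,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \delta_r=\frac{2\rho^{r+1}}{1-\rho^2},\qquad r(\kappa)=\min\{r\ge1:\delta_r<1\}. \tag{4}$$
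With $T_k$ the Chebyshev polynomials, define $q_r$ by
$$1-\lambda q_r(\lambda)=\frac{2\rho^{r+1}}{1-\rho^4}\big(T_{r+1}(u)-\rho^2T_{r-1}(u)\big),\qquad u=\frac{\kappa+1-2\lambda}{\kappa-1}. \tag{5}$$
Lemma 2 in Appendix A shows that $q_r$ is a polynomial of degree $r$. It also implies that, for one target and $\delta_r<1$, the diagonal entry of $q_r(\Sigma)E$ with the largest magnitude is at the target.

### B. Saving One Order

A product of $k$ unknown moments can be estimated from order $p^{1-1/k}$ samples (Lemma 3). The entries of $q_r(\Sigma)E$ have $r+1$ factors, which is one too many for the optimal rate. We remove a factor by nearly projecting out the diffuse part of the intervention's effect.

Given a candidate set $S$ and a node $i\in S$, put $c=Ee_i$, $\bar c=c-c_S$ and $G=\Sigma-\bar\kappa I$. With $\eta=(1-\delta_r)/(32\kappa\Theta^3)$, define
$$P=(I+\bar c\bar c^\top/\eta^2)^{-1/2},\qquad \Gamma=\bar\kappa I+PGP,\qquad \psi_j=c_j\,[q_r(\Gamma)c_S]_j\quad(j\in S). \tag{6}$$
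For $j,l\in S$ and $k\ge1$ we have $Pe_j=e_j$, and therefore
$$e_j^\top(PGP)^ke_l=e_j^\top G(P^2G)^{k-1}e_l,\qquad P^2=I-\frac{\bar c\bar c^\top}{\eta^2+\|\bar c\|^2}.$$
Expanding these products writes $\psi_j$ as an explicit function of the numbers
$$c_j,\quad e_j^\top G^ke_l\ (1\le k\le r),\quad e_j^\top G^k\bar c\ (1\le k\le r-1),\quad \bar c^\top G^k\bar c\ (0\le k\le r-2), \tag{7}$$
with $j,l\in S$. The function is a polynomial in these numbers and, if $r\ge2$, in $(\eta^2+\|\bar c\|^2)^{-1}$. Each number in (7) has at most $r$ unknown factors.

> **Algorithm 1: Locating one target**
>
> **Input:** the two samples, $\kappa$ and $\Theta$. **Output:** a node.
>
> 1. Set $r=r(\kappa)$. Split both samples into batches $0,\dots,r$ of size $N=\lfloor n/(r+1)\rfloor$. Let $\hat\Sigma_k,\hat E_k$ denote the sample versions of $\Sigma,E$ on batch $k$.
> 2. Set $S=\{j:|[\hat E_0]_{jj}|\ge1/(2\Theta)\}$. If $S$ is empty or $|S|>4\kappa\Theta^2$, return any node. Otherwise let $i=\min S$.
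> 3. Estimate each number in (7) by replacing its factors with their sample versions, using a different batch from $1,\dots,r$ for each factor. Replace the estimate of $\|\bar c\|^2$ by its positive part.
> 4. Compute the plug-in scores $\hat\psi_j$ and return $\arg\max_{j\in S}\hat\psi_j$.

### C. Several Targets

With several targets we estimate the whole diagonal of $M^*$. We return the nodes whose estimate exceeds $1/(2\Theta)$ in magnitude. There are two versions.

The *polynomial estimator* uses a degree $k$ with $\delta_k\le1/(8\Theta^2)$. It estimates $[q_k(\Sigma)E]_{jj}$ monomial by monomial, with a separate batch for each factor. It then takes the median over order $\ln p$ repetitions on disjoint data.

The *penalized D-trace estimator* uses the diagonal of
$$\hat M\in\arg\min_M\ L(M,\hat\Sigma,\hat E)+\lambda_n\|M\|_1, \tag{8}$$
where $\hat\Sigma,\hat E$ are computed from all the data.

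### D. Computational Complexity

Algorithm 1 needs the diagonal of $\hat E_0$ and a bounded number of products of data matrices with vectors. For fixed $\kappa$ and $\Theta$ it takes $O(np)$ operations, which is linear in the input size. The polynomial estimator takes $O(np^2)$ operations. Problem (8) separates into $p$ convex quadratic programs.

## IV. Theoretical Analysis

Constants in this section depend only on $\kappa$ and $\Theta$.

**Theorem 1.** Let $|\mathcal I|=1$ and $r=r(\kappa)$. If $n\ge C(p^{1-1/r}+\ln p)$, then Algorithm 1 returns the target with probability at least $0.99$. $\quad\bullet$

For $r\ge2$, let $\rho_r\in(0,1)$ and $\kappa_r$ be defined by
$$\rho_r^2+2\rho_r^{\,r}=1,\qquad \kappa_r=\Big(\frac{1+\rho_r}{1-\rho_r}\Big)^2. \tag{9}$$
By (4), $r(\kappa)=1$ for $\kappa<\kappa_2=7+4\sqrt3$, and $r(\kappa)=r$ for $\kappa_r\le\kappa<\kappa_{r+1}$.

**Theorem 2.** (i) Let $r\ge2$ and $\kappa\ge\kappa_r$. There is $c_0>0$, depending only on $r$, such that if $1\le n\le c_0p^{1-1/r}$, then every estimator errs with probability at least $3/8$ on some model with one target.

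(ii) For every $\kappa>1$ and $\Theta\ge1$,
$$c_0\big(p^{1-1/r(\kappa)}+\ln p\big)\le n^*(p,\kappa,\Theta)\le C\big(p^{1-1/r(\kappa)}+\ln p\big).\quad\bullet \tag{10}$$

*Remark 1 (Rate).* The sample size is sublinear in $p$ for every $\kappa$. As $\kappa\to\infty$, $r(\kappa)\sim\frac14\sqrt\kappa\ln\kappa$. A majority vote reduces the error probability in Theorem 1 to any $\beta$ at the cost of a factor $O(\ln(1/\beta))$. The constant $C$ is not uniform as $\kappa$ approaches a threshold from below.

*Remark 2 (Strength of the lower bound).* The proof of Theorem 2(i) works for pure mean shifts and for pure variance increases, with any $\tau>0$. It still works if the estimator is given $E$ exactly and is told that the target is node 1 or node 2.

**Theorem 3.** Allow any number of targets.

(i) Let $k\ge1$ be the smallest integer with $\delta_k\le1/(8\Theta^2)$. If $n\ge Cp^{1-1/(k+1)}\ln p$, the polynomial estimator returns $\mathcal I$ with probability at least $0.99$.

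(ii) Let $|U|\le s$, $s\geq1$, and $\lambda_n=C_1\sqrt{\ln p/n}$. If $n\ge Cs\ln p$, the penalized D-trace estimator returns $\mathcal I$ with probability at least $0.99$.

(iii) Let $\kappa\ge\kappa_2$ and $1\le d\le p^{1/3}$. If $1\le n\le c_0d\ln p$, every estimator errs with probability at least $3/8$ on some model whose only target has $d$ parents. $\quad\bullet$

*Remark 3.* In part (i), $k\le r(\kappa)+\lceil\frac12\sqrt\kappa\ln(8\Theta^2)\rceil$. For fixed $\Theta$, the upper and lower exponents for any number of targets are therefore both $1-(4+o(1))/(\sqrt\kappa\ln\kappa)$ as $\kappa\to\infty$. We have not determined the exact thresholds for several targets. Part (ii) places no restriction on the degrees of the other nodes.

*Remark 4 (Scope).* Unlike [3], our upper bounds do not allow edge weights to change. Such targets are not identifiable without a faithfulness-type condition. For $p=2$, reversing the sign of the edge can be attributed to either node, depending on the causal order. The lower bounds apply to every class of interventions that contains ours.

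## V. Numerical Examples

The values in this section are evaluations of closed forms, not simulations. Table I lists the first regimes of (10). As a further example, $\kappa=100$ gives $p^{7/8}$.

**Table I.** Minimax sample size for one target (thresholds rounded).

| $\kappa$ | $(1,13.93)$ | $[13.93,23.39)$ | $[23.39,33.97)$ | $[33.97,45.55)$ |
|---|---|---|---|---|
| order of $n^*$ | $\ln p$ | $p^{1/2}$ | $p^{2/3}$ | $p^{3/4}$ |

The first hard instance has a simple form. Let $u$ be an unknown dense unit vector and $h=(x_3,\dots,x_p)$. Give $\big((x_1+x_2)/\sqrt2,\ u^\top h,\ (x_1-x_2)/\sqrt2\big)$ the covariance
$$J=(2+\sqrt3)\begin{bmatrix}3&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix},$$
and make the remaining directions independent standard normals. The eigenvalues of $J$ are $1$, $4+2\sqrt3$ and $7+4\sqrt3$.

Since $J(1,1,1)^\top\propto(1,0,0)^\top$, an equal shift of $x_1$ and $x_2$ is an intervention on node 1. If the two labels are exchanged, the same shift is an intervention on node 2. The covariance matrices of the two models differ entrywise by only $O(p^{-1/2})$.

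## VI. Conclusions

We determined the sample size needed to locate a noise intervention in a linear Gaussian SEM with an arbitrary unknown graph. Its exponent in $p$ is a step function of the spectral bound $\kappa$, with jumps given by (9), and a linear-time algorithm attains it. When the targets have few parents, one convex program suffices. The exact thresholds for several targets remain open.

## Appendix A: Technical Lemmas and Proof of Theorem 1

**Lemma 2.** For $r\ge1$, $q_r$ is a polynomial of degree $r$, and
$$|1-\lambda q_r(\lambda)|\le\delta_r\sqrt{\lambda(2\bar\kappa-\lambda)}\,/\,\bar\kappa\le\delta_r,\qquad\lambda\in[1,\kappa]. \tag{11}$$
If $I\preceq\Gamma\preceq\kappa I$, then every vector $v$ satisfies
$$\big\|v\circ\big(\Gamma^{-1}v-q_r(\Gamma)v\big)\big\|_1\le\delta_r\,v^\top\Gamma^{-1}v.\quad\bullet \tag{12}$$

*Proof.* At $\lambda=0$ we have $u=u_0:=(\rho+\rho^{-1})/2$ and $T_k(u_0)=(\rho^k+\rho^{-k})/2$. Hence
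$$T_{r+1}(u_0)-\rho^2T_{r-1}(u_0)=\rho^{-r-1}(1-\rho^4)/2 .$$
The right side of (5) is thus a polynomial of degree $r+1$ that equals 1 at $\lambda=0$. This proves the first claim.

For $\lambda\in[1,\kappa]$ write $u=\cos\theta$. Then $T_{r+1}(u)-\rho^2T_{r-1}(u)$ is the real part of $e^{-\mathrm i(r+1)\theta}(1-\rho^2e^{2\mathrm i\theta})$. Its magnitude is at most
$$|1-\rho^2e^{2\mathrm i\theta}|=(1+\rho^2)\sqrt{1-u^2/u_0^2}.$$
Since $u/u_0=1-\lambda/\bar\kappa$, (11) follows.

Put $X=\|v\|^2$ and $Y=v^\top\Gamma^{-1}v$. Dividing (11) by $\lambda$ and applying the spectral theorem gives
$$\|\Gamma^{-1}v-q_r(\Gamma)v\|^2\le\delta_r^2(2\bar\kappa Y-X)/\bar\kappa^2 .$$
By Cauchy–Schwarz, the square of the left side of (12) is at most $\delta_r^2X(2\bar\kappa Y-X)/\bar\kappa^2\le\delta_r^2Y^2$. $\quad\blacksquare$

**Lemma 3.** Consider a scalar $v^\top G^lv'$. Let each of $v,v'$ be a coordinate vector, or a column of $E$ with a fixed set of entries zeroed. Let $k\ge1$ count the factors $G$ and the columns of $E$. Replace these factors by their sample versions from $k$ independent batches of size $N$. The result is unbiased, with variance at most
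$$CN^{-1}(1+p/N)^{k-1},$$
where $C$ depends only on $k,\kappa,\Theta$. $\quad\bullet$

*Proof.* Unbiasedness follows from independence. A Gaussian variable $Z$ with any mean has $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hence an estimated column $\hat c$ has $\operatorname{Cov}(\hat c)\preceq(C/N)I$, and $\operatorname{Cov}(\hat Gv)\preceq(C/N)\|v\|^2I$ for fixed $v$.

Let $\hat v$ be a random vector with $\|\mathbb E\hat v\|\le C$ and $\operatorname{Cov}(\hat v)\preceq\sigma^2I$. Then $\mathbb E\|\hat v\|^2\le C+p\sigma^2$. If $\hat G$ is independent of $\hat v$, the law of total covariance gives
$$\operatorname{Cov}(\hat G\hat v)=G\operatorname{Cov}(\hat v)G+\mathbb E\operatorname{Cov}(\hat G\hat v\mid\hat v)\preceq C\big(\sigma^2(1+p/N)+1/N\big)I .$$
The same scalar bound holds for $\operatorname{Var}(\hat c^\top\hat v)$ when $\hat c$ is independent of $\hat v$. Apply these bounds from right to left, starting with $\sigma^2=0$ for a coordinate vector or $\sigma^2=C/N$ for a column of $E$. $\quad\blacksquare$

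*Proof of Theorem 1.* Let $t$ be the target, and write $a=a^{(t)}$ and $\tau=\tau_t$. Then $E=\tau aa^\top$ and $\|E\|\le\kappa\Theta$.

*Screening.* Each $[\hat E_0]_{jj}$ is an average of $N$ independent variables with sub-exponential norm at most $C$. By Bernstein's inequality and a union bound, $\max_j|[\hat E_0-E]_{jj}|\le1/(4\Theta)$ with probability at least $0.995$. Condition on a batch 0 for which this holds.

By Lemma 1, $|E_{tt}|\ge1/\Theta$, so $t\in S$. Every $j\in S$ has $|\tau|a_j^2\ge1/(4\Theta)$, so $|S|\le4\kappa\Theta^2$. Moreover, $c=ga$ with $g=\tau a_i$ and $g^2\ge1/(4\Theta^2)$.

*Population margin.* Let $b=\Sigma^{-1}c=gb^{(t)}$, so that $c\circ b=g^2e_t$. Since $t\in S$, we have $\bar c\circ b=0$, and hence $Pb=b$. Therefore
$$\Gamma b=\bar\kappa b+P(c-\bar\kappa b)=c_S+P\bar c=:\tilde c .$$
The vector $P\bar c$ is a multiple of $\bar c$ with norm at most $\eta$. Thus $\tilde c\circ\Gamma^{-1}\tilde c=g^2e_t$.

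We also have $I\preceq\Gamma\preceq\kappa I$, because $\|P\|\le1$ and $\|G\|\le(\kappa-1)/2$. So (12) gives
$$\|\tilde c\circ q_r(\Gamma)\tilde c-g^2e_t\|_1\le\delta_rg^2 .$$
By (11), $\|q_r(\Gamma)\|\le2$. For $j\in S$, the score $\psi_j$ therefore differs from $[\tilde c\circ q_r(\Gamma)\tilde c]_j$ by at most $2\kappa\Theta\eta$. It follows that
$$\psi_t-\psi_j\ge(1-\delta_r)g^2-4\kappa\Theta\eta\ge\frac{1-\delta_r}{8\Theta^2},\qquad j\in S\setminus\{t\}. \tag{13}$$

*Estimation.* There are at most $C$ numbers in (7), each bounded by $C$. The denominator $\eta^2+\|\bar c\|^2$ and its estimate are both at least $\eta^2$. The plug-in scores are thus $C$-Lipschitz in the estimates on a unit neighborhood of the true values. Hence there is $c_0>0$ such that, if every estimate is within $c_0$ of its mean, every score is within one third of the margin in (13).

By Lemma 3 and Chebyshev's inequality, this fails with probability at most $C(1/N+p^{r-1}/N^r)$. That is below $0.005$ when the constant in the theorem is large enough. $\quad\blacksquare$

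## Appendix B: Proof of Theorem 2

Fix $r\ge2$. In this appendix constants depend only on $r$. We first build a chain that attains the threshold $\kappa_r$. We then hide its inner nodes in random dense directions.

**Lemma 4.** There are vectors $v_0,\dots,v_{r-1}\in\mathbb R^{\{0,\dots,r\}}$, with $v_l$ supported on $\{l,l+1\}$, such that $J=I+\sum_lv_lv_l^\top$ satisfies $J\preceq\kappa_rI$. There is also a vector $\beta$ with $\beta_0=\beta_r>0$ such that $J\beta$ is a multiple of $e_0$. $\quad\bullet$

*Proof.* Write $\kappa=\kappa_r$ and $\rho=\rho_r$. Let $w_0=w_r=1$, and $w_l=1/2$ otherwise. Let $\alpha_0=\alpha_{r-1}=\rho$, and $\alpha_l=0$ otherwise. Define
$$v_l=\sqrt{\tfrac{\kappa-1}2}\Big(\sqrt{w_l(1+\alpha_l)}\,e_l-\sqrt{w_{l+1}(1-\alpha_l)}\,e_{l+1}\Big),$$
$$v_l'=\sqrt{\tfrac{\kappa-1}2}\Big(\sqrt{w_l(1-\alpha_l)}\,e_l+\sqrt{w_{l+1}(1+\alpha_l)}\,e_{l+1}\Big).$$
Then $\sum_l(v_lv_l^\top+v_l'v_l'^\top)=(\kappa-1)I$, so $J\preceq\kappa I$.

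Put $J'=4J/(\kappa-1)$ and $\vartheta=\sqrt{2(1-\rho^2)}$. Since $4/(\kappa-1)=\rho+\rho^{-1}-2$, the tridiagonal matrix $J'$ has
$$J'_{ll}=(\rho^{-1}-\alpha_{l-1})+(\rho+\alpha_l)\quad(0<l<r),\qquad J'_{rr}=\rho^{-1}-\rho .$$
Its entry $J'_{l,l+1}$ equals $-\vartheta$ for $l\in\{0,r-1\}$, and $-1$ otherwise.

Take $\beta_0=\vartheta/2$, $\beta_l=\rho^l$ for $0<l<r$, and $\beta_r=2\rho^r/\vartheta$. Substitution gives, for $0<l<r$,
$$J'_{l,l-1}\beta_{l-1}+(\rho^{-1}-\alpha_{l-1})\beta_l=0,\qquad(\rho+\alpha_l)\beta_l+J'_{l,l+1}\beta_{l+1}=0 .$$
Also $[J'\beta]_r=-\vartheta\rho^{r-1}+\vartheta\rho^{r-1}=0$. So $J\beta$ is a multiple of $e_0$. Finally, $\beta_r/\beta_0=2\rho^r/(1-\rho^2)=1$ by (9). $\quad\blacksquare$

Let $\xi_0,\dots,\xi_{r-1}$ be independent standard normals, and put $(z_0,\dots,z_r)=\sum_l\xi_lv_l$. Then $z_0$ depends only on $\xi_0$, and $z_r$ only on $\xi_{r-1}$. For $0<l<r$, $z_l$ depends only on $\xi_{l-1}$ and $\xi_l$.

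Given unit vectors $u_1,\dots,u_{r-1}\in\mathbb R^m$ and the scalars $u_0=u_r=1$, define
$$h_l=z_lu_l+g_l,\qquad0\le l\le r, \tag{14}$$
with independent standard Gaussian noises $g_l$. The vector $(u_l^\top h_l)_l$ has covariance $J$. The remaining directions are independent standard normals.

Now take $N$ independent copies with the same $u_l$. Stack them so that $\xi_l,z_l\in\mathbb R^N$ and $H_l=z_lu_l^\top+Z_l\in\mathbb R^{N\times m}$ for $0<l<r$. Write $H=(H_1,\dots,H_{r-1})$.

**Lemma 5.** Let $u_1,\dots,u_{r-1}$ be independent and uniform on $\{\pm m^{-1/2}\}^m$. For $\sigma=\pm1$, let $Q_\sigma$ be the law of $(\xi_0,H,\sigma\xi_{r-1})$. There is $c_0>0$ such that $\mathrm{TV}(Q_+,Q_-)\le1/4$ whenever $1\le N\le c_0m^{1-1/r}$. $\quad\bullet$

The proof uses two standard facts.

- **(F1)** [20] For $N\le k$, all singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt N+v$ of $\sqrt k$, with probability at least $1-2e^{-v^2/2}$.
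- **(F2)** [21] If a density $e^{-\Phi}$ has $\nabla^2\Phi\succeq I/2$, then $\operatorname{Var}f\le2\,\mathbb E\|\nabla f\|^2$. In particular, $|\operatorname{Cov}(f,f')|\le2\operatorname{Lip}(f)\operatorname{Lip}(f')$.

*Proof.* The distance is nondecreasing in $N$. It suffices to take $N=\lfloor c_0m^{1-1/r}\rfloor$ and prove the claim for large $m$, since decreasing $c_0$ then makes the other cases vacuous. So $N\to\infty$ and $\omega:=\sqrt{N/m}\to0$. The constants $C$ below do not depend on $c_0$.

The distance $\mathrm{TV}(Q_+,Q_-)$ is the expected distance between the conditional law of $\xi_{r-1}$ given $(\xi_0,H)$ and the reflection of that law through the origin. We show that each layer shrinks the asymmetry by a factor $O(\omega)$.

*Step 1: the likelihood of a layer is almost flat.* Let $H_{l,1},\dots,H_{l,m}$ be the columns of $H_l$. Given $z_l=z$, the density of $H_l$ relative to pure noise is $e^{V_l(z)}$, where
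$$V_l(z)=-\tfrac12\|z\|^2+\sum_{j=1}^m\ln\cosh\big(H_{l,j}^\top z/\sqrt m\big).$$
This function is even, $V_l(0)=0$, and
$$\nabla^2V_l(z)=\Big(\frac{H_lH_l^\top}m-I\Big)-\frac1m\sum_j\tanh^2\!\Big(\frac{H_{l,j}^\top z}{\sqrt m}\Big)H_{l,j}H_{l,j}^\top. \tag{15}$$

Choose a constant $K\ge1$ such that all $\|z_l\|\le K\sqrt N$ whenever all $\|\xi_l\|\le2\sqrt N$. The latter event has probability at least $1-re^{-N/2}$. By (F1), the first term of (15) then has norm at most $C\omega$ with probability $1-o(1)$.

For $\|z\|\le2K\sqrt N$, the weights $\tanh^2(\cdot)$ lie in $[0,1]$ and sum to at most $\|H_l^\top z\|^2/m\le k:=\lceil8K^2N\rceil$. Such a weight vector is a convex combination of indicators of sets of size at most $k$.

By (F1) and a union bound over at most $(em/k)^k$ sets, with probability $1-o(1)$ every $k$-column submatrix of $H_l$ has squared norm at most $CN\ln(m/N)$. The second term of (15) then has norm at most $C\omega^2\ln(1/\omega)\le C\omega$.

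Thus, with probability $1-o(1)$,
$$\|\xi_0\|\le2\sqrt N,\qquad\|\nabla^2V_l(z)\|\le C\omega\quad\text{for all }l\text{ and all }\|z\|\le2K\sqrt N. \tag{16}$$
From now on we work with $(\xi_0,H)$ satisfying (16).

*Step 2: truncation.* Let $\chi$ be a fixed smooth function equal to 1 on $[0,K]$ and to 0 on $[2K,\infty)$. Put $\tilde V_l(z)=\chi(\|z\|/\sqrt N)V_l(z)$. On the ball in (16), $\|\nabla V_l\|\le C\omega\sqrt N$ and $|V_l|\le C\omega N$. Hence $\tilde V_l$ is even, and $|\tilde V_l|\le C\omega N$ and $\|\nabla^2\tilde V_l\|\le C\omega$ everywhere.

Let $\gamma$ denote standard Gaussian measure. The conditional law $\pi$ of $(\xi_1,\dots,\xi_{r-1})$ is proportional to $\exp(\sum_lV_l(z_l))\,d\gamma$. Define $\tilde\pi$ in the same way using $\tilde V_l$.

The two laws agree after conditioning on $\mathcal A=\{\max_{l\ge1}\|\xi_l\|\le2\sqrt N\}$. Therefore $\mathrm{TV}(\pi,\tilde\pi)\le\pi(\mathcal A^c)+\tilde\pi(\mathcal A^c)$. The first term has expectation $\gamma(\mathcal A^c)\le re^{-N/2}$. The second is at most $e^{C\omega N}\gamma(\mathcal A^c)=o(1)$. We may thus replace $\pi$ by $\tilde\pi$ at an expected cost of $o(1)$.

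*Step 3: contraction along the chain.* Write $F_l(\xi_{l-1},\xi_l)=\tilde V_l(z_l)$. Each $F_l$ is even. Its Hessian has norm at most $\omega_1:=C\omega$, and $\omega_1\le1/6$ for large $m$. Define
$$\phi_1(\xi)=F_1(\xi_0,\xi),\qquad\phi_l(\xi)=\ln\int e^{\phi_{l-1}(\xi')+F_l(\xi',\xi)}\,d\gamma(\xi').$$
Under $\tilde\pi$, the law of $\xi_{r-1}$ is proportional to $e^{\phi_{r-1}}d\gamma$. By evenness, $\phi_l^-(\xi):=\phi_l(-\xi)$ obeys the same recursion with $-\xi_0$ in place of $\xi_0$. We claim that
$$\|\nabla^2\phi_l\|\le2\omega_1,\qquad\operatorname{Lip}(\phi_l-\phi_l^-)\le(2\omega_1)^l\|\xi_0\|. \tag{17}$$

For $l=1$ this follows from the Hessian bound on $F_1$. For the induction step, fix $\xi$, and for $\theta\in[0,1]$ consider the probability measure
$$d\nu_\theta\propto\exp\big((1-\theta)\phi_{l-1}+\theta\phi_{l-1}^-+F_l(\cdot,\xi)\big)\,d\gamma .$$
It satisfies (F2), because $3\omega_1\le1/2$. Differentiating under the integral gives
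$$\nabla^2\phi_l=\mathbb E_{\nu_0}\nabla_\xi^2F_l+\operatorname{Cov}_{\nu_0}(\nabla_\xi F_l),$$
which has norm at most $\omega_1+2\omega_1^2\le2\omega_1$.

For a unit vector $v$, the function $f=v^\top\nabla_\xi F_l(\cdot,\xi)$ is $\omega_1$-Lipschitz, and
$$v^\top\nabla(\phi_l^--\phi_l)(\xi)=\mathbb E_{\nu_1}f-\mathbb E_{\nu_0}f=\int_0^1\operatorname{Cov}_{\nu_\theta}\big(f,\ \phi_{l-1}^--\phi_{l-1}\big)\,d\theta .$$
By (F2) this is at most $2\omega_1\operatorname{Lip}(\phi_{l-1}-\phi_{l-1}^-)$, which proves (17).

Finally, interpolate in the same way between the normalized measures $e^{\phi_{r-1}}d\gamma$ and $e^{\phi_{r-1}^-}d\gamma$. The derivative of the probability of an event is the covariance of its indicator with $\phi_{r-1}^--\phi_{r-1}$. By Cauchy–Schwarz, (F2) and (17), the distance between the two measures is at most
$$(2\omega_1)^{r-1}\cdot2\sqrt N\le C\sqrt{N^r/m^{r-1}}\le Cc_0^{r/2}.$$
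Choose $c_0$ so that this is at most $1/8$. Then $\mathrm{TV}(Q_+,Q_-)\le1/8+o(1)$. $\quad\blacksquare$

*Proof of Theorem 2.* (i) Let $m=\lfloor(p-2)/(r-1)\rfloor$. Bounded values of $p$ are covered by decreasing $c_0$. For $\sigma=\pm1$, let $x$ consist of
$$x_1=\frac{h_0+\sigma h_r}{\sqrt2},\qquad x_2=\frac{h_0-\sigma h_r}{\sqrt2},$$
the entries of $h_1,\dots,h_{r-1}$, and enough independent standard normals to reach dimension $p$. Its covariance is orthogonally similar to $J\oplus I$, so (2) holds.

Put $t=1$ if $\sigma=1$, and $t=2$ otherwise. In both cases $x_t=(h_0+h_r)/\sqrt2$. Order the nodes as $3,\dots,p,\ t,\ 3-t$. Regressing each variable on its predecessors gives an SEM for $x$.

Since $\beta_0=\beta_r$, we have
$$\varepsilon_*:=\sum_{l=0}^r\beta_lu_l^\top h_l=\sqrt2\,\beta_0x_t+\sum_{0<l<r}\beta_lu_l^\top h_l. \tag{18}$$
Since $J\beta$ is a multiple of $e_0$, the variable $\varepsilon_*$ is uncorrelated with $h_1,\dots,h_r$, and hence with all predecessors of $t$. By (18) it is a positive multiple of the noise $\varepsilon_t$. Therefore
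$$a^{(t)}=\operatorname{Cov}(x,\varepsilon_*)/\sqrt{\operatorname{Var}\varepsilon_*}$$
is a multiple of $e_1+e_2$ that depends on neither $\sigma$ nor the $u_l$. Call it $a$.

Intervene by adding $W_{tt}^{1/2}\zeta$ to $\varepsilon_t$, where $\zeta$ is an independent Gaussian variable with a fixed law and $\mathbb E\zeta^2=\tau$. For instance, $\tau=1$ is always admissible. Then $y$ has the law of $x+a\zeta$.

Both samples can now be generated from $(\xi_0,H,\sigma\xi_{r-1})$ with $N=2n$. Because $g_r$ is symmetric, the randomized map that does so depends on neither $\sigma$ nor the $u_l$. An estimator of $t$ is a test for $\sigma$. By Lemma 5, its error probability, averaged over $\sigma$ and the $u_l$, is at least $(1-1/4)/2=3/8$.

(ii) Given Theorem 1 and part (i), it remains to show $n^*\ge c_0\ln p$. Take $B=0$ and $W=I$, and shift the mean of a uniformly chosen node by 1. Each of these $p$ models has Kullback–Leibler divergence $n/2$ from the unshifted model. Fano's inequality bounds the error probability below by $1-(n/2+\ln2)/\ln p$. This proves the claim for large $p$, and $n^*\ge1$ covers the rest. $\quad\blacksquare$

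## Appendix C: Proof of Theorem 3

(i) By (11), $\|(\Sigma^{-1}-q_k(\Sigma))\Sigma^{1/2}\|\le\delta_k\sqrt\kappa/\bar\kappa$. By Lemma 1, $\|\Sigma^{-1/2}E\|\le\Theta\sqrt\kappa$. Hence
$$|[q_k(\Sigma)E]_{jj}-\tau_j|\le2\delta_k\Theta\le1/(4\Theta).$$
Expand $q_k(\Sigma)$ in powers of $G$. By Lemma 3, batches of size $Cp^{1-1/(k+1)}$ estimate $[q_k(\Sigma)E]_{jj}$ within $1/(8\Theta)$ with probability at least $3/4$.

By Hoeffding's inequality and a union bound, the medians of $C\ln p$ repetitions have this accuracy for all $j$ with probability at least $0.99$. The total error is then below $1/(2\Theta)$, so thresholding returns $\mathcal I$.

(ii) We have $\|M^*\|\le\kappa\Theta$. Each entry of $\hat\Sigma M^*-\hat E$ is thus an average of $n$ independent centered variables with sub-exponential norm at most $C$. For large $C_1$, all these entries are at most $\lambda_n/2$ in magnitude with probability at least $0.995$. On this event the objective in (8) is coercive, so a minimizer exists.

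Let $v$ be a column of $\hat M-M^*$. The corresponding column of $M^*$ is supported on $U$. Comparing objective values gives
$$\tfrac12v^\top\hat\Sigma v\le\tfrac32\lambda_n\|v_U\|_1-\tfrac12\lambda_n\|v_{U^c}\|_1. \tag{19}$$
In particular, $\|v\|_1\le4\sqrt s\,\|v\|$.

By [22, Theorem 1], with probability at least $1-Ce^{-c_0n}$ every $v$ satisfies
$$(v^\top\hat\Sigma v)^{1/2}\ge\tfrac14\|\Sigma^{1/2}v\|-9\big(\max_j\Sigma_{jj}\,\ln p/n\big)^{1/2}\|v\|_1 .$$
For $n\ge Cs\ln p$ this yields $v^\top\hat\Sigma v\ge\|v\|^2/64$. Then (19) gives $\|v\|\le192\lambda_n\sqrt s<1/(2\Theta)$. By Lemma 1, thresholding the diagonal returns $\mathcal I$.

(iii) Use the construction of Appendix B with $r=2$, but change the law of $u_1$. Take $d$ blocks of $D=\lfloor(p-2)/d\rfloor$ coordinates. Independently in each block, place one entry $\pm d^{-1/2}$ with uniform position and sign. By (18), the target has exactly $d$ parents.

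As before, it suffices to treat $N=\lfloor d\ln p/(6K^2)\rfloor$ and large $p$. With probability $1-o(1)$ we have $\|z_1\|^2\le K^2N$. Given such $\xi_0,\xi_1$, let $\chi^2$ be the chi-squared divergence of the law of $H_1$ from pure noise. With $u_1'$ an independent copy of $u_1$,
$$1+\chi^2=\mathbb E\,e^{\|z_1\|^2u_1^\top u_1'}=\Big(1+\frac{\cosh(\|z_1\|^2/d)-1}D\Big)^d\le\exp\big(dp^{1/6}/D\big)=1+o(1).$$
When $H_1$ is pure noise, the law of $(\xi_0,H_1,\sigma\xi_1)$ does not depend on $\sigma$. Hence $\mathrm{TV}(Q_+,Q_-)=o(1)$, and the reduction in the proof of Theorem 2(i) completes the argument. $\quad\blacksquare$
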